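# Linear Encoders Are the Worst Case: Width-Free Sample Complexity for Domain Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain alignment methods train encoders so that source and target features are close in some distribution distance. Existing parametric-rate guarantees for this distance grow with the number of weights or with the feature dimension, even for encoders whose single-domain sample complexity depends on neither. We identify the worst case for every distance defined by a class of discriminators. Let $T$ be the normalized Gaussian complexity of linear classifiers on top of an encoder class. We prove that if a discriminator class shatters $n$ points through these encoders, then it shatters $n/4$ points of norm at most $20T$, with the same margin, through linear maps of spectral norm at most one. Nothing is assumed about the architecture, the feature dimension or the regularity of the discriminators. Up to logarithmic factors, the statistical cost of aligning arbitrary encoders is therefore at most that of aligning one linear layer, and this cannot be improved. As applications, we obtain width-free sample complexities for MMD-based and adversarial networks, answering a question of Vural and Karaca. The proof rests on a matrix form of Sudakov's inequality, obtained by the Alexandrov–Bakelman–Pucci method.

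## 1 Introduction

A common way to transfer labels from a source domain to a target domain is to encode both into one feature space, make the two feature distributions close, and train a shared classifier. Closeness is measured by the maximum mean discrepancy (MMD) [2], by second moments [3], or by an adversarial discriminator [4]. The encoders are trained on the empirical distance, so they can overfit it.

Vural and Karaca [1] bounded the number of samples that prevents this. For MMD-based and adversarial networks of width $d$ and depth $L$, they showed that $\tilde O(d^2L^2/\epsilon^2)$ samples give accuracy $\epsilon$. In a single domain, norm constraints on the weights are known to remove polynomial dependence on the width [5, 6, 7]. They left open whether such bounds extend to domain-adaptive networks.

The difficulty is that a single-domain bound controls only *linear probes* $x\mapsto\langle v,f(x)\rangle$ of an encoder $f$, whereas a distribution distance tests nonlinear functions of the whole feature vector. Maurer [8] showed that the complexity of linear probes does not control even one Lipschitz function of the features. The available substitutes [8, 9] sum over the feature coordinates. This can cost a factor $d$ in complexity, and so restores the factor $d^2$ in sample size.

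We show that all such losses already occur for linear encoders. Whenever a distance behaves well on one linear layer, it behaves equally well on every encoder class that has a single-domain bound. Our contributions are as follows.

- In Section 2.2 we prove the linearization theorem stated in the abstract (Theorem 1). It determines the worst-case complexity of every discriminator-based distance, up to a constant in the input radius and a factor $\log^2N$ (Theorem 2). It also gives a multiplicative chain rule with no dimension factor (Corollary 1).
- In Section 2.3 we solve the linear case for kernel discriminators. This yields dimension-free bounds for moment and MMD alignment (Theorem 3).
- In Section 3 we treat the two architectures of [1]. For MMD-based ReLU networks with bounded features and Frobenius norm product $B$, the factor $d^2$ is replaced by $B^2$, and the dependence on $B$ and $\epsilon$ is optimal up to logarithms (Theorem 4). For adversarial networks we cover spectrally normalized smooth discriminators of any width, and arbitrary discriminators with input noise (Theorem 5).

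Related work is discussed in Section 4. The longer proofs are in the appendices.

## 2 General bounds for domain alignment

### 2.1 Problem formulation

Let $\mu_s,\mu_t$ be distributions on $\mathcal X^s\times\mathcal Y$ and $\mathcal X^t\times\mathcal Y$. We observe $N_s$ and $N_t$ independent inputs, of which $M_s$ and $M_t$ carry labels. Encoders $f^s\in\mathcal F^s$ and $f^t\in\mathcal F^t$ take values in a common set $\mathcal Z\subset\mathbb R^d$, on which a shared classifier $h$ acts. Write $\mathcal L^s,\mathcal L^t$ for the expected losses and $\mathcal L_\alpha=(1-\alpha)\mathcal L^s+\alpha\mathcal L^t$, where $\alpha\in[0,1]$. Hats denote empirical versions. The learner minimizes $\hat{\mathcal L}_\alpha$ plus a penalty on $\hat D$, where

$$D(f^s,f^t)=\sup_{\Delta\in\mathcal D}\big|E\,\Delta(f^s(x^s))-E\,\Delta(f^t(x^t))\big|.\tag{1}$$

Here $\mathcal D$ is any class of real functions on $\mathcal Z$, called *discriminators*. The unit ball of a reproducing kernel Hilbert space (RKHS) gives the MMD, a class of networks gives an adversarial distance, and the 1-Lipschitz functions give the Wasserstein distance.

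Throughout, $C$ denotes absolute constants, $N\ge2$, and suprema are assumed measurable. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A *contraction* is a linear map $W$ with $\|W\|\le1$. The $\varepsilon_i$ are independent uniform signs, and $g=(g_i)$ is a standard Gaussian vector.

**Definition 1.** The *complexity* of a real-valued class $\mathcal A$ and the *probe complexity* of an encoder class $\mathcal F$ are given by

$$\mathcal C_N(\mathcal A)=\sup\frac1{\sqrt n}E\sup_{a\in\mathcal A}\Big|\sum_{i=1}^n\varepsilon_ia(x_i)\Big|,\qquad T_N(\mathcal F)^2=\sup\frac1nE\sup_{f\in\mathcal F}\Big\|\sum_{i=1}^ng_if(x_i)\Big\|^2,$$

where the outer suprema are over $n\le N$ and all inputs $x_1,\dots,x_n$.

Let $\mathcal P=\{z\mapsto\langle v,z\rangle:\|v\|\le1\}$. The standard comparisons of Gaussian and Rademacher averages [10, Ch. 4] give

$$C^{-1}\,\mathcal C_N(\mathcal P\circ\mathcal F)\le T_N(\mathcal F)\le C\sqrt{\log N}\;\mathcal C_N(\mathcal P\circ\mathcal F).\tag{2}$$

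Thus any worst-case Rademacher bound for an architecture with a linear output unit is a bound on $T_N$.

For $N$ independent samples, let $\mathrm{dev}_N(\mathcal A)=\sup_a|\frac1N\sum_ia(x_i)-Ea|$. Taking $n=1$ shows that $|a|\le\mathcal C_N(\mathcal A)$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$,

$$\mathrm{dev}_N(\mathcal A)\le\big(2+\sqrt{2\log(1/\delta)}\big)\,\mathcal C_N(\mathcal A)/\sqrt N.\tag{3}$$

For all pairs of encoders,

$$|D-\hat D|\le\mathrm{dev}_{N_s}(\mathcal D\circ\mathcal F^s)+\mathrm{dev}_{N_t}(\mathcal D\circ\mathcal F^t).\tag{4}$$

The same inequality holds if the supremum in (1) is replaced by one learnt discriminator, as in [1]. Our task is therefore to bound $\mathcal C_N(\mathcal D\circ\mathcal F)$ in terms of $T_N(\mathcal F)$.

We will also use Maurer's inequality [8]. If the $h_i$ are $\kappa$-Lipschitz on the range of a vector-valued class, then

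$$E\sup_f\sum_i\varepsilon_ih_i(f(x_i))\le\sqrt2\,\kappa\,E\sup_f\sum_{i,j}\varepsilon_{ij}f_j(x_i).\tag{5}$$

### 2.2 Bounds for arbitrary discriminators

We begin with a statement about Gram matrices. If a family of them has small Gaussian supremum, then one matrix of small trace nearly dominates a substantial part of the family.

**Lemma 1.** *Let $K_1,\dots,K_M$ be positive semidefinite $n\times n$ matrices with $E\max_jg^\top K_jg\le w^2$, where $w>0$. For every $\lambda>0$ there is a positive semidefinite $H$ with $\operatorname{tr}H\le6w^2$ such that*

$$\#\{j:K_j\preceq H+\lambda I\}\ge\tfrac12e^{-14w^2/\lambda}M.$$

The proof is given in Appendix A.

Recall that $\mathcal A$ *$\gamma$-shatters* $x_1,\dots,x_n$ if there are levels $t_i$ with the following property: for every $s\in\{\pm1\}^n$, some $a\in\mathcal A$ satisfies $s_i(a(x_i)-t_i)\ge\gamma$ for all $i$. We can now state the main result.

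**Theorem 1 (Linearization).** *Let $\mathcal F$ be any encoder class and $\mathcal D$ any discriminator class. Suppose that $\mathcal D\circ\mathcal F$ $\gamma$-shatters $x_1,\dots,x_n$, and that for some $T>0$*

$$E\sup_{f\in\mathcal F}\Big\|\sum_ig_if(x_i)\Big\|^2\le T^2n.$$

*Then there are an index set $J$ with $|J|\ge n/4$, vectors $(u_i)_{i\in J}$ in $\mathbb R^n$ with $\|u_i\|\le20T$, and a family $\mathcal W$ of contractions, such that $\mathcal D\circ\mathcal W$ $\gamma$-shatters $(u_i)_{i\in J}$. Moreover, for each $W\in\mathcal W$ there is $f\in\mathcal F$ with $Wu_i=f(x_i)$ for all $i\in J$.*

*Proof.* For each sign pattern $s$, choose a pair $(\Delta_s,f_s)$ that realizes it. Let $Z_s$ be the $d\times n$ matrix with columns $f_s(x_i)$, and let $K_s=Z_s^\top Z_s$. These $2^n$ matrices satisfy the hypothesis of Lemma 1 with $w^2=T^2n$. Set $\lambda=300T^2$.

Given a positive semidefinite $H$, put $S=H+\lambda I$ and $u_i=S^{1/2}e_i$. Call $s$ *good* if $K_s\preceq S$. For good $s$, the map $W_s=Z_sS^{-1/2}$ is a contraction, and $W_su_i=f_s(x_i)$ for all $i$. Also $\|u_i\|^2=H_{ii}+\lambda$. It therefore suffices to find $H$ and a set $J$ of size at least $n/4$ such that $H_{ii}\le100T^2$ on $J$ and the good patterns restrict onto all of $\{\pm1\}^J$.

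If $n\le300$, then $\|K_s\|\le\operatorname{tr}K_s\le w^2\le\lambda$. So $H=0$ and $J=\{1,\dots,n\}$ work.

If $n>300$, take $H$ from Lemma 1. The number of good patterns is at least $\frac12e^{-14n/300}2^n\ge2^{0.92n}$. Since $\operatorname{tr}H\le6T^2n$, at most $0.06n$ indices have $H_{ii}>100T^2$. After deleting these indices, at least $2^{0.86n}$ distinct restrictions of good patterns remain. As $\sum_{k\le n/4}\binom nk\le2^{0.82n}$, the Sauer–Shelah lemma provides the set $J$. ∎

In terms of fat-shattering dimensions, with $T=\sup_NT_N(\mathcal F)$ and $\mathcal Z=\mathbb R^d$, the theorem says that at every scale $\gamma$

$$\mathrm{fat}_\gamma(\mathcal D\circ\mathcal F)\le4\,\mathrm{fat}_\gamma\big(\mathcal D\circ\{\text{contractions on the ball of radius }20T\text{ in }\ell_2\}\big).$$

The features are reproduced exactly, which is why no continuity is required of $\mathcal D$. For the same reason the proof applies to functions $\Delta(z,y)$ that also read a label, such as the losses of a nonlinear classifier.

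**Remark 1.** One cannot linearize the whole class. Take $n$ mutually orthogonal $\pm1$-valued functions on $n$ points, so that $T=O(\sqrt{\log n})$. If each such function $a$ had the form $x_i\mapsto Wu_i$, the Gram matrix $S$ of the $u_i$ would satisfy $aa^\top\preceq S$. Then $\operatorname{tr}S\ge n^2$, and some $\|u_i\|$ is at least $\sqrt n$. Obstructions of this kind are well known [12]. Theorem 1 shows that they do not affect shattering.

To pass from shattering to generalization we use the following standard facts.

**Lemma 2.** *Let $\mathcal A$ be a real-valued class, let $A>0$, and fix $n\le N$ inputs. Each statement below implies the next.*

*(a) $\mathcal C_N(\mathcal A)\le A$.*

*(b) On these inputs $|a|\le A$, and for every $\gamma>0$ at most $A^2/\gamma^2$ of them are $\gamma$-shattered.*

*(c) In the maximum norm on these inputs, $\mathcal A$ is bounded by $A$ and contains a $\gamma$-net of log-cardinality at most $C(A/\gamma)^2\log^2N$ for every $\gamma\in[A/N,A]$.*

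*(d) $E\sup_a|\sum_i\varepsilon_ia(x_i)|\le CA\sqrt n\log^2N$.*

*For (d), it is enough that (c) holds in the empirical $L^2$ norm.*

*Proof.* On $k$ points that are $\gamma$-shattered, the Rademacher sum has expected supremum at least $\gamma k$. This and the case of a single point give (b). By [11], there is a $\gamma$-net of log-cardinality at most $C(1+k)\log^2(CnA/\gamma)$, where $k$ is the fat-shattering dimension at scale $\gamma/C$. This gives (c). Dudley's entropy integral, truncated at $A/N$, gives (d). ∎

Define the complexity of $\mathcal D$ on top of one linear layer as

$$\Lambda_N(\mathcal D,r)=\sup_{n\le N}\ \sup_{u_i\in\mathbb R^n,\ \|u_i\|\le r}\ \frac1{\sqrt n}E\sup_{\Delta,W}\Big|\sum_{i=1}^n\varepsilon_i\Delta(Wu_i)\Big|.$$

Here $W$ ranges over the contractions that send all the $u_i$ into $\mathcal Z$, and an empty supremum is zero.

**Theorem 2.** *For every discriminator class $\mathcal D$ and every $T>0$,*

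$$\Lambda_N(\mathcal D,T)\ \le\sup_{\mathcal F:\ T_N(\mathcal F)\le T}\mathcal C_N(\mathcal D\circ\mathcal F)\ \le\ C\log^2N\cdot\Lambda_N(\mathcal D,20T).$$

*The supremum is over all $\mathcal Z$-valued encoder classes on all input spaces.*

*Proof.* Contractions acting on vectors of norm at most $T$ form an encoder class of probe complexity at most $T$. This proves the first inequality.

For the second, let $A=2\Lambda_N(\mathcal D,20T)$. Every feature satisfies $\|f(x)\|\le T$, so $|\Delta(f(x))|\le A$. If $\mathcal D\circ\mathcal F$ $\gamma$-shatters $k\le N$ points, Theorem 1 gives $\gamma\sqrt{k/4}\le\Lambda_N(\mathcal D,20T)$, that is, $k\le A^2/\gamma^2$. Thus statement (b) of Lemma 2 holds on every sample of size at most $N$, and (d) follows. ∎

Theorem 2 answers the question of [1] for all distances of the form (1) at once. Single-domain bounds carry over to alignment without a dependence on width exactly when they do so for one linear layer. For many discriminators that layer can be absorbed.

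**Corollary 1 (Chain rule).** *Suppose that $\mathcal D$ is defined in every input dimension and is closed under $\Delta\mapsto\Delta\circ W$ for contractions $W$. Let $\mathcal C_N(\mathcal D;r)$ be the supremum of its complexity on centered Euclidean balls of radius $r$. Then*

$$\mathcal C_N(\mathcal D\circ\mathcal F)\le C\log^2N\cdot\mathcal C_N\big(\mathcal D;20\,T_N(\mathcal F)\big).$$

*If the discriminators are also positively homogeneous of degree one, then*

$$\mathcal C_N(\mathcal D\circ\mathcal F)\le C\log^2N\cdot\mathcal C_N(\mathcal D;1)\cdot T_N(\mathcal F).$$

*Proof.* Closure gives $\Lambda_N(\mathcal D,r)\le\mathcal C_N(\mathcal D;r)$. Homogeneity gives $\mathcal C_N(\mathcal D;r)=r\,\mathcal C_N(\mathcal D;1)$. ∎

The closure condition holds whenever the first layer of the discriminator is constrained only through its spectral norm, its Frobenius norm or its row norms. The later layers may be arbitrary. Learning the encoder then costs no more, up to logarithms, than giving the discriminator fixed inputs of norm $20T_N(\mathcal F)$.

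### 2.3 Bounds for kernel discrepancies

Linear maps can be perturbed by Gaussian noise, a tool that an abstract encoder class does not offer. We use it to bound $\Lambda_N$ for kernels. Lengths are measured in units of the kernel bandwidth.

**Assumption 1.** The feature set $\mathcal Z$ is the centered ball of radius $R\ge1$.

When the bandwidth is chosen on the scale of the features, $R$ is a constant. The probe complexity may be far larger.

Let $\Psi$ be the unit ball of the RKHS of $e^{\langle z,z'\rangle}-1$. It consists of the functions

$$\psi(z)=\sum_{p\ge1}\langle A_p,z^{\otimes p}\rangle,\qquad\sum_{p\ge1}p!\,\|A_p\|_F^2\le1.\tag{6}$$

Let $\Psi_G$ be the unit ball for the Gaussian kernel $e^{-\|z-z'\|^2/2}$.

**Lemma 3.** *Under Assumption 1, $\Lambda_N(\Psi,r)\le Ce^{2R^2}\,r\log N$ for every $r>0$.*

Lemma 3 is proved in Appendix B. Write $\|\mathcal F\|^2$ for the scalar class $\{x\mapsto\|f(x)\|^2:f\in\mathcal F\}$.

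**Theorem 3.** *Under Assumption 1, every encoder class satisfies*

$$\mathcal C_N(\Psi\circ\mathcal F)\le Ce^{2R^2}\,T_N(\mathcal F)\log^3N,$$

$$\mathcal C_N(\Psi_G\circ\mathcal F)\le Ce^{3R^2}\big(1+T_N(\mathcal F)\log^3N+\mathcal C_N(\|\mathcal F\|^2)\big).$$

*Proof.* The first bound combines Theorem 2 and Lemma 3.

Each member of the symmetric class $\Psi_G$ has the form $e^{-\|z\|^2/2}\theta(z)$, where $\theta$ is in the unit ball for the kernel $e^{\langle z,z'\rangle}$. Hence $\theta=c+\psi$ with $|c|\le1$ and $\psi\in\Psi$, and $|\theta|\le e^{R^2/2}$ on $\mathcal Z$. The map $(q,\theta)\mapsto e^{-q/2}\theta$ is $2e^{R^2/2}$-Lipschitz on $q\ge0$, $|\theta|\le e^{R^2/2}$. Apply (5) to these two coordinates. ∎

Quadratic forms with unit Frobenius norm lie in $\sqrt2\,\Psi$. After rescaling the features by $1/R$, the first bound gives complexity $CR\,T_N(\mathcal F)\log^3N$ for second-moment alignment. For features on a sphere, the second bound involves only $R$ and $T_N(\mathcal F)$.

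**Remark 2.** The norm term cannot be dropped in general, by Maurer's example [8]. Coordinate projections acting on $e_1,\dots,e_d$ have probe complexity one. Through them, the single function $e^{-\|z\|^2/2}\in\Psi_G$ shatters all $d$ points with constant margin. So spectral norm constraints alone do not give width-free bounds for the Gaussian MMD, even for a linear network.

## 3 Sample complexity of norm-constrained domain-adaptive networks

### 3.1 MMD-based networks

As in [1], each domain has its own $L-1$ hidden layers, and the output layer is shared. The hidden features are $\xi^0=x$ and $\xi^l=\mathrm{ReLU}(W^l\xi^{l-1})$. The distance is $D=(\sum_{l<L}(D^l)^2)^{1/2}$, where $D^l$ is the Gaussian MMD at layer $l$. The input dimensions and all widths are arbitrary.

**Assumption 2.** Inputs have norm at most one. The weights satisfy $\|W^l\|_F\le b_l$, with $b_1\cdots b_l\le B$ for all $l<L$ and some $B\ge1$. The classes contain the networks of this kind whose hidden features have norm at most $R$ on the input domain, where $R\ge1$. The output layer has $m$ rows of norm at most one. The loss takes values in $[0,1]$ and is $L_\ell$-Lipschitz in the output.

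**Lemma 4.** *Under Assumption 2, the class $\mathcal F^l$ of layer-$l$ features in either domain satisfies*

$$\mathcal C_N(\mathcal P\circ\mathcal F^l)\le CB\sqrt L,\qquad\mathcal C_N(\|\mathcal F^l\|^2)\le CRB\sqrt L\log^3N.$$

The first bound is the single-domain theorem of [5]. The second is proved in Appendix C. Below, $\tilde O$ and $\tilde\Omega$ hide constants depending on $R,m,L_\ell$ and powers of logarithms of $1/\delta$ and of the displayed parameters. They hide no dependence on width.

**Theorem 4.** *Let Assumption 2 hold and let $\epsilon,\delta\in(0,1)$. Sample sizes*

$$M_s=\tilde O\Big(\frac{B^2L}{\epsilon^2}\Big),\qquad N_s,N_t=\tilde O\Big(\frac{B^2L^2}{\epsilon^2}\Big)$$

*suffice for the following, for every weight $\alpha$ up to a threshold $\tilde\Omega\big(\epsilon\sqrt{M_t}/(B\sqrt L)\big)$. With probability at least $1-\delta$, all triples $(f^s,f^t,h)$ satisfy $|\mathcal L_\alpha-\hat{\mathcal L}_\alpha|\le\epsilon$ and $|D-\hat D|\le\epsilon$. Consequently, every triple with $\mathcal L^t\le\mathcal L^s+\rho D$, where $\rho\ge0$, satisfies*

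$$\mathcal L^t\le\hat{\mathcal L}_\alpha+(1-\alpha)\rho\,(\hat D+\epsilon)+\epsilon.\tag{7}$$

*Conversely, let $L=2$, $b_1=B$ and $N_t\ge B^2$. There is a target domain on which every estimator of the function $D$ has expected uniform error at least $B/(16\sqrt{2N_t})$ for some distribution.*

The proof is given in Appendix D. The factor $d^2$ of [1] has become $B^2$, both in the sample sizes and in the admissible value of $\alpha^2$. The inequality $\mathcal L^t\le\mathcal L^s+\rho D$ is the relatedness assumption of [1]. It is needed only for the triple that the learner returns, and only for (7).

### 3.2 Adversarial networks

We consider two discriminator families acting on the last hidden layer.

**Assumption 3.** One of the following holds.

(i) *Spectral normalization.* Assumption 1 holds, and $\mathcal D$ consists of the functions $v^\top\eta(Uz)$ of arbitrary width with $\|v\|\le1$ and $\|U\|\le1$. The entrywise activation is $\eta(t)=\sum_{p\ge1}a_pt^p$ with $p!\,a_p^2\le1$.

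(ii) *Input noise* [15]. The class $\mathcal D$ consists of the functions $z\mapsto E\,\Delta(Uz+\sigma g)$ with $\|U\|_F\le b$ and $\Delta\in\mathcal D_0$. Here $\mathcal D_0$ is an arbitrary class of measurable functions from some $\mathbb R^{d'}$ to $[-1,1]$.

The GELU activation satisfies (i). Its nonzero coefficients are $a_1=\frac12$ and $a_{2q+2}=(-1)^q/(\sqrt{2\pi}\,2^qq!\,(2q+1))$, and $\binom{2q}q\le4^q$ gives $p!\,a_p^2\le1/\pi$.

**Theorem 5.** *In the two cases of Assumption 3, every encoder class satisfies*

$$\text{(i)}\quad\mathcal C_N(\mathcal D\circ\mathcal F)\le Ce^{4R^2}\,T_N(\mathcal F)\log^3N,$$

$$\text{(ii)}\quad\mathcal C_N(\mathcal D\circ\mathcal F)\le C\Big(\mathcal C_N(\mathcal D_0)+\frac b\sigma\,T_N(\mathcal F)\Big)\log^2N.$$

*For the networks of Assumption 2, the guarantees of Theorem 4 therefore hold for the adversarial distance, with the same $M_s$ and $\alpha$, and with*

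$$\text{(i)}\quad N_s,N_t=\tilde O\Big(\frac{B^2L}{\epsilon^2}\Big),\qquad\text{(ii)}\quad N_s,N_t=\tilde O\Big(\frac{V+B^2Lb^2/\sigma^2}{\epsilon^2}\Big),$$

*where $V=\sup_N\mathcal C_N(\mathcal D_0)^2$.*

Theorem 5 is proved in Appendix E. In case (i), a discriminator of unbounded width costs as much as a linear probe, up to logarithms and a function of $R$. In case (ii), the costs of the discriminator and the encoder add. The quantity $V$ is at most a constant times one plus the pseudo-dimension of $\mathcal D_0$. Both complexity bounds hold for arbitrary encoders, so other single-domain estimates, such as those of [6, 7], can be inserted through (2).

## 4 Discussion in relation to previous work

### 4.1 Bounds for domain alignment

Classical adaptation bounds estimate a discrepancy on a fixed representation [16]. For learnt representations, [1] uses covers of the parameter space, and Jiao et al. [18] obtain nonparametric rates that couple the capacities of the encoder and the discriminator. Ni and Huo [17] prove uniform concentration of kernel statistics in terms of the coordinatewise Gaussian complexity of the encoder class. One can also bound the *squared* MMD error by the deviations of single kernel sections. That elementary route can avoid the width, but gives sample complexity of order $\epsilon^{-4}$. Theorem 4 attains $\epsilon^{-2}$ with no dependence on width.

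### 4.2 Contraction inequalities and chain rules

The closest results to Theorems 1 and 2 are inequality (5) and the chain rules of Maurer [9] and of Chu and Raginsky [19]. They require Lipschitz discriminators and involve coordinatewise averages like the one on the right of (5). For contractions acting on $n\ge d$ orthonormal inputs, that average is of order $d\sqrt n$, while the probe complexity is one. The $\ell_\infty$ inequality of Foster and Rakhlin [20] carries a factor $\sqrt d$.

Several lower bounds show that such factors cannot always be removed. They concern the norm function [8], spectrally bounded ReLU layers [13], and general Lipschitz functions [7, 14].

**Remark 3.** All of these lower bounds are built on a linear first layer. Theorem 1 shows that, for a given probe complexity, no nonlinear encoder can give an essentially worse example. In the other direction, Vardi, Shamir and Srebro [13] proved width-free bounds for smooth, spectrally bounded networks on fixed inputs. Theorem 5(i) extends this to learnt inputs for the activations of Assumption 3.

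### 4.3 Sources of the techniques

Lemma 1 is related to Sudakov's inequality and to its versions for Gaussian chaos, due to Talagrand [22] and to Bednorz, Martynek and Meller [23]. Those results cover a family by metric balls. We need domination in the positive semidefinite order, because even the contractions on $\mathbb R^n$ have metric entropy of order $n^2$. Our proof uses the classical Alexandrov–Bakelman–Pucci contact argument; see [24].

The passage through fat-shattering in Lemma 2 follows [21, 20]. Gaussian perturbation of linear predictors comes from PAC-Bayesian margin theory [25]. The random features in Appendix B are those of [26], and the inclusion of smooth networks in an RKHS goes back to [27].

## 5 Conclusion

Among encoder classes of a given single-domain complexity, linear contractions are the hardest to align, whichever discriminators are used. This holds up to absolute constants for shattering and up to logarithms for Rademacher complexity. It reduces the generalization analysis of domain alignment to one linear layer, and yields width-free sample complexities for MMD-based and adversarial networks.

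Our kernel bounds grow exponentially in $R^2$, and we have not determined the optimal dependence on depth in Theorem 4. Our results concern the generalization of the alignment objective. When good alignment implies a small target loss is a separate question.

## Appendix A. Proof of Lemma 1

Define the seminorm $p(y)=\max_j(y^\top K_jy)^{1/2}$ and the function

$$\Phi(y)=E\,p(y+g)^2.$$

This function is smooth, convex and even. Hence $\nabla^2\Phi\succeq0$ and $\langle y,\nabla\Phi(y)\rangle\ge0$. By Jensen's inequality, $\Phi\ge p^2$. The heat equation, the triangle inequality for $p$, and the Cauchy–Schwarz inequality give

$$\operatorname{tr}\nabla^2\Phi(y)=\frac{d}{dt}E\,p(y+tg)^2\Big|_{t=1}\le2E\big[p(y+g)p(g)\big]\le2w\sqrt{\Phi(y)}.\tag{8}$$

Since $E\Phi(g)=2E\,p(g)^2\le2w^2$, the set $\Omega=\{\Phi\le4w^2\}$ has Gaussian measure at least $\frac12$.

Fix $j$, write $K=K_j$, and define

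$$\Gamma_j=\{y:\ \Phi(y)\le8w^2,\ \ K\preceq\nabla^2\Phi(y)+\lambda I\},\qquad G(y)=y+\frac{\nabla\Phi(y)-Ky}{\lambda}.$$

**Step 1: $\Omega\subset G(\Gamma_j)$.** Given $v\in\Omega$, consider

$$Q(y)=\Phi(y)-\tfrac12y^\top Ky+\tfrac\lambda2\|y-v\|^2.$$

Since $y^\top Ky\le\Phi(y)$, we have $Q(y)\ge\frac12\Phi(y)+\frac\lambda2\|y-v\|^2$. So $Q$ has a minimizer $y$, and

$$\tfrac12\Phi(y)\le Q(y)\le Q(v)\le4w^2.$$

The first-order condition at $y$ is $G(y)=v$. The second-order condition is $\nabla^2\Phi(y)-K+\lambda I\succeq0$. Thus $y\in\Gamma_j$.

**Step 2: $\Gamma_j$ has large measure.** Let $y\in\Gamma_j$. By (8), $\operatorname{tr}\nabla^2\Phi(y)\le6w^2$. The Jacobian $G'(y)=I+(\nabla^2\Phi(y)-K)/\lambda$ is positive semidefinite. Applying $t\le e^{t-1}$ to its eigenvalues gives

$$0\le\det G'(y)\le e^{6w^2/\lambda}.$$

Moreover,

$$\|G(y)\|^2\ge\|y\|^2+\tfrac2\lambda\langle y,\nabla\Phi(y)-Ky\rangle\ge\|y\|^2-\tfrac2\lambda y^\top Ky\ge\|y\|^2-\frac{16w^2}\lambda.$$

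So the standard Gaussian density $\phi$ satisfies $\phi(G(y))\le e^{8w^2/\lambda}\phi(y)$. By Step 1 and the area formula,

$$\frac12\le\int_{G(\Gamma_j)}\phi\le\int_{\Gamma_j}\phi(G(y))\det G'(y)\,dy\le e^{14w^2/\lambda}P(g\in\Gamma_j).$$

**Step 3: averaging.** The expected number of sets $\Gamma_j$ that contain $g$ is at least $\frac12e^{-14w^2/\lambda}M$. Choose a point $y$ that lies in at least this many. The function $\Phi$ does not depend on $j$, so $H=\nabla^2\Phi(y)$ has the required properties. ∎

## Appendix B. Proof of Lemma 3

**Step 1: a change of measure.** Let $\pi$ be a probability measure and $\theta\mapsto a(\theta)\in\mathbb R^n$ a measurable map. For $t>0$ put

$$X=\log E_\pi\exp\big(t\langle\varepsilon,a\rangle-t^2\|a\|^2/2\big).$$

Then $E_\varepsilon e^X\le1$, so $E_\varepsilon X\le0$. The Donsker–Varadhan inequality gives, for all $q$,

$$t\,E_q\langle\varepsilon,a\rangle\le\mathrm{KL}(q\|\pi)+X+t^2E_q\|a\|^2/2.$$

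Optimizing $t$, we obtain

$$E_\varepsilon\sup\big\{\langle\varepsilon,E_qa\rangle:\ \mathrm{KL}(q\|\pi)\le\kappa,\ E_q\|a\|^2\le\nu\big\}\le\sqrt{2\kappa\nu}.\tag{9}$$

**Step 2: spectral decomposition.** Fix $n\le N$ and $u_1,\dots,u_n\in\mathbb R^n$ of norm at most $r$. Let $W$ be a contraction such that the vectors $z_i=Wu_i$ have norm at most $R$. Put $j_*=\lceil\log_2(n+1)\rceil$. For $0\le j\le j_*$, let $P_j$ project onto the top $\min(2^j-1,d)$ eigenvectors of $\sum_iz_iz_i^\top$. Then $P_0=0$ and $P_{j_*}z_i=z_i$.

For $j\ge1$ let $Q_j=P_j-P_{j-1}$. The trace of $\sum_iz_iz_i^\top$ is at most $nR^2$, so

$$\sum_i|\zeta^\top Q_jz_i|^2\le2^{1-j}nR^2\|\zeta\|^2\qquad(\zeta\in\mathbb C^d).\tag{10}$$

Define $n\times n$ matrices by $F_j(i,i')=\exp\langle P_jz_i,z_{i'}\rangle$ and $K_j(i,i')=\langle Q_jz_i,z_{i'}\rangle$, and let $\odot$ denote the entrywise product. The matrix $K_j\odot F_j-(F_j-F_{j-1})$ is the entrywise product of $F_{j-1}$ with the function $te^t-e^t+1$ applied to the entries of $K_j$. That function has nonnegative Taylor coefficients. By the Schur product theorem, $F_j-F_{j-1}\preceq K_j\odot F_j$. Hence

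$$\sup_{\psi\in\Psi}\Big|\sum_i\varepsilon_i\psi(z_i)\Big|=\big(\varepsilon^\top(F_{j_*}-F_0)\varepsilon\big)^{1/2}\le\sum_{j=1}^{j_*}S_j,\qquad S_j=\big(\varepsilon^\top(K_j\odot F_j)\varepsilon\big)^{1/2}.\tag{11}$$

**Step 3: random features.** Fix $j$ and put $k=2^j$. Let $\omega$ be standard Gaussian in $\mathbb R^d$, and let

$$\chi_i(\omega)=\exp\big(\mathrm i\,\omega^\top P_jz_i+\|P_jz_i\|^2/2\big).$$

Then $F_j(i,i')=E\chi_i\overline{\chi_{i'}}$, so $S_j^2=E_\omega\|\sum_i\varepsilon_i\chi_iQ_jz_i\|^2$. By duality there is a $\mathbb C^d$-valued function $\zeta(\omega)$, depending on $W$ and $\varepsilon$, with $E\|\zeta\|^2\le1$ and

$$S_j=\sum_i\varepsilon_i\operatorname{Re}E_\omega\big[\chi_i(\omega)\,\zeta(\omega)^\top Q_jz_i\big].\tag{12}$$

**Step 4: perturbation.** For $\theta=(\xi,v)\in\mathbb C^n\times\mathbb C^n$, put $a_i(\theta)=\operatorname{Re}[e^{\xi^\top u_i}\,v^\top u_i]$. Let $\pi$ be the law of independent centered circular complex Gaussian vectors $\xi_0,v_0$ with covariances $r^{-2}I$ and $(kr^2)^{-1}I$. Neither $a$ nor $\pi$ depends on $W$ or $\varepsilon$. Let $q$ be the law of

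$$\xi=W^\top P_j(\mathrm i\,\omega+\omega')+\xi_0,\qquad v=W^\top Q_j\zeta(\omega)+v_0,$$

where $\omega'$ is a copy of $\omega$ and $\omega,\omega',\xi_0,v_0$ are independent. We check the three quantities in (9).

- *Mean.* We have $Ee^{\xi_0^\top u_i}=1$, $Ev_0=0$ and $Ee^{\omega'^\top P_jz_i}=e^{\|P_jz_i\|^2/2}$. By (12), $\langle\varepsilon,E_qa\rangle=S_j$.
- *Divergence.* The law $q$ is a mixture of translates of $\pi$. By convexity of the divergence and $\|W\|\le1$,
$$\mathrm{KL}(q\|\pi)\le r^2E\|P_j(\mathrm i\,\omega+\omega')\|^2+kr^2E\|\zeta\|^2\le3kr^2.$$
- *Second moment.* The modulus $|e^{\xi^\top u_i}|$ depends only on $(\omega',\xi_0)$, so it is independent of $v$. Its second moment is at most $e^{2R^2+1}$. By (10), $\sum_iE|v^\top u_i|^2\le(2R^2+1)n/k$. Thus
$$E_q\|a\|^2\le e^{2R^2+1}(2R^2+1)\,n/k.$$

The factors of $k$ cancel in (9), which gives $E_\varepsilon\sup_WS_j\le5e^{2R^2}r\sqrt n$. Summing over $j$ in (11) proves the lemma. ∎

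## Appendix C. Proof of Lemma 4

Theorem 1 of [5] concerns scalar ReLU networks with $k$ layers and Frobenius norm bounds of product $B$, on $n$ inputs in the unit ball. It bounds the expected supremum of their Rademacher sums by $(\sqrt{2k\log2}+1)B\sqrt n$. Linear probes of $\mathcal F^l$ form a symmetric class of such networks with $k\le L$. This is the first claim.

Let $\mathcal A$ be the class of functions $\mathrm{ReLU}(\langle w,\xi^{l-1}(x)\rangle)$ with $\|w\|\le b_l$. By the same theorem, $\mathcal C_N(\mathcal A)\le A:=CB\sqrt L$. By homogeneity,

$$\|\xi^l\|^2=\sum_j\pi_ja_j^2,\qquad a_j\in\mathcal A,\quad\pi_j\ge0,\quad\sum_j\pi_j\le1.$$

Fix $n\le N$ inputs, and let $|\cdot|_2$ and $|\cdot|_\infty$ be the empirical $L^2$ and maximum norms. If $A>R\sqrt n$, the trivial bound $nR^2$ on the Rademacher sum suffices. Otherwise, let $s$ run through $R,2R,4R,\dots$ up to the first value that is at least $A$. There are at most $C\log N$ such values.

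Put $\mathcal A_s=\{a\in\mathcal A:|a|_2\le s\}$. For $a,a'\in\mathcal A_s$,

$$|a^2|_2\le sA,\qquad|a^2-a'^2|_2\le2s\,|a-a'|_\infty.$$

Statement (c) of Lemma 2 holds for $\mathcal A_s$. It therefore holds for the squares in the empirical $L^2$ norm, with $2sA$ in place of $A$. Hence $Y_s=\sup_{a\in\mathcal A_s}|\sum_i\varepsilon_ia(x_i)^2|$ satisfies $EY_s\le CsA\sqrt n\log^2N$. Let $Y=\sum_sY_s/s$, so that $EY\le CA\sqrt n\log^3N$.

Every $a\in\mathcal A$ lies in some $\mathcal A_s$ with $s\le R+2|a|_2$. Also $\sum_j\pi_j|a_j|_2\le(\sum_j\pi_j|a_j|_2^2)^{1/2}\le R$. Consequently,

$$\Big|\sum_i\varepsilon_i\|\xi^l(x_i)\|^2\Big|\le\sum_j\pi_j(R+2|a_j|_2)\,Y\le3RY.$$

Taking the supremum over networks and then the expectation proves the second claim. ∎

## Appendix D. Proof of Theorem 4

**Upper bounds.** By Lemma 4, inequality (2) and Theorem 3,

$$\mathcal C_N(\Psi_G\circ\mathcal F^l)\le CRe^{3R^2}B\sqrt L\log^{7/2}N.$$

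Apply (3) to every layer in both domains, with failure probability $\delta/(4L)$ each. For the stated $N_s,N_t$, inequality (4) gives $|D^l-\hat D^l|\le\epsilon/\sqrt L$ for all layers and all encoders. The triangle inequality in $\mathbb R^{L-1}$ then gives $|D-\hat D|\le\epsilon$.

Each of the $m$ outputs is a linear probe. By (5) and Lemma 4, the loss class in either domain has complexity at most $C(1+mL_\ell B\sqrt L)$. Here the absolute value in Definition 1 is handled by subtracting one fixed member of the class. Apply (3) in each domain with failure probability $\delta/4$. Uniformly over all triples,

$$|\mathcal L_\alpha-\hat{\mathcal L}_\alpha|\le\tilde O(B\sqrt L)\Big(\frac{1-\alpha}{\sqrt{M_s}}+\frac\alpha{\sqrt{M_t}}\Big)\le\epsilon$$

for the stated $M_s$ and $\alpha$. If $M_t=0$, then $\alpha=0$ and the second term is absent. Finally, $\mathcal L^t\le\mathcal L^s+\rho D$ implies $\mathcal L^t\le\mathcal L_\alpha+(1-\alpha)\rho D$, which gives (7).

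**Lower bound.** Let $n=2N_t$ and $t=B/\sqrt n\le1$, and take $\mathcal X^t=\{\pm e_1,\dots,\pm e_n\}$. Draw $\theta$ uniformly from $\{\pm1\}^n$. Let the target input be uniform on $\{\theta_je_j\}_{j\le n}$, with a constant label. Fix any source distribution and use the zero source encoder.

For $\theta'\in\{\pm1\}^n$, the encoder $f_{\theta'}(x)=\mathrm{ReLU}(t\langle\theta',x\rangle)$ satisfies Assumption 2, and

$$D(0,f_{\theta'})=c_t\,\frac{\#\{j:\theta'_j=\theta_j\}}n,\qquad c_t=\big(2-2e^{-t^2/2}\big)^{1/2}\ge\frac t2.$$

If an estimate of $D$ has uniform error $\eta$, its maximizer over $\theta'$ disagrees with $\theta$ on a fraction at most $2\eta/c_t$ of the coordinates. At least half of the coordinates are never observed, so the expected fraction is at least $\frac14$. Hence $E\eta\ge c_t/8\ge t/16$, and this holds for some fixed $\theta$. ∎

## Appendix E. Proof of Theorem 5

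**Case (i).** We have $v^\top\eta(Uz)=\sum_{p\ge1}a_p\langle A_p,z^{\otimes p}\rangle$, where $A_p=(U^\top)^{\otimes p}\sum_jv_je_j^{\otimes p}$. Since $\|U\|,\|v\|\le1$, we get $\|A_p\|_F\le1$. Also $\sum_{p\ge1}2^{-p}p!\,a_p^2\le1$. By (6), the discriminator equals $\psi(\sqrt2\,z)$ for some $\psi\in\Psi$. Apply Theorem 3 to the class $\sqrt2\,\mathcal F$, whose features have norm at most $\sqrt2R$.

**Case (ii).** By Theorem 2, it suffices to show that

$$\Lambda_N(\mathcal D,r)\le\mathcal C_N(\mathcal D_0)+br/\sigma.\tag{13}$$

Fix $n\le N$ vectors $u_i$ of norm at most $r$. Append one coordinate to make $\|u_i\|=r$, and let every $W$ vanish on that coordinate. The matrix $A=UW$ satisfies $\|A\|_F\le b$. Let $\Xi$ have independent $\mathcal N(0,\sigma^2/r^2)$ entries. Each $\Xi u_i$ is distributed as $\sigma g$, so

$$\Big|\sum_i\varepsilon_iE\,\Delta(Au_i+\sigma g)\Big|\le E_\Xi\,Y(\varepsilon,A+\Xi),\qquad Y(\varepsilon,\Xi)=\sup_{\Delta\in\mathcal D_0}\Big|\sum_i\varepsilon_i\Delta(\Xi u_i)\Big|.$$

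For fixed $\Xi$, changing one sign changes $Y$ by at most 2. The bounded differences inequality gives, for $t>0$,

$$E_\varepsilon e^{tY(\varepsilon,\Xi)}\le\exp\big(t\,\mathcal C_N(\mathcal D_0)\sqrt n+t^2n/2\big).$$

The divergence of the law of $A+\Xi$ from that of $\Xi$ is at most $b^2r^2/(2\sigma^2)$. By the Donsker–Varadhan and Jensen inequalities,

$$E_\varepsilon\sup_AE_\Xi\,Y(\varepsilon,A+\Xi)\le\mathcal C_N(\mathcal D_0)\sqrt n+\frac{tn}2+\frac{b^2r^2}{2\sigma^2t}.$$

Taking $t=br/(\sigma\sqrt n)$ proves (13).

In both cases, Lemma 4 and (2) give $T_N(\mathcal F^{L-1})\le CB\sqrt{L\log N}$ for the networks of Assumption 2. The stated values of $N_s,N_t$ follow from (3) and (4). The labeled terms are bounded as in Appendix D. ∎

## References

[1] E. Vural and H. Karaca. A unified analysis of generalization and sample complexity for semi-supervised domain adaptation. arXiv:2507.22632, 2025.

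[2] M. Long, Y. Cao, J. Wang and M. I. Jordan. Learning transferable features with deep adaptation networks. ICML, 2015.

[3] B. Sun and K. Saenko. Deep CORAL: Correlation alignment for deep domain adaptation. ECCV Workshops, 2016.

[4] Y. Ganin et al. Domain-adversarial training of neural networks. JMLR, 2016.

[5] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[6] P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[7] A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT, 2024.

[8] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

[9] A. Maurer. A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635, 2014.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

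[11] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.

[12] S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.

[13] G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.

[14] R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

[15] C. K. Sønderby, J. Caballero, L. Theis, W. Shi and F. Huszár. Amortised MAP inference for image super-resolution. ICLR, 2017.

[16] S. Ben-David et al. A theory of learning from different domains. Machine Learning, 2010.

[17] Y. Ni and X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.

[18] Y. Jiao, L. Kang, J. Z. Yang, Z. Yu and F. Zhou. Joint contrastive-adversarial representation learning for unsupervised domain adaptation. arXiv:2610.15613, 2026.

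[19] Y. Chu and M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

[20] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[21] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[22] M. Talagrand. Sudakov-type minoration for Gaussian chaos processes. Israel J. Math., 1992.

[23] W. Bednorz, R. Martynek and R. Meller. Operator-norm Sudakov minoration for Gaussian chaos of order two. arXiv:2609.23558, 2026.

[24] X. Cabré. Isoperimetric, Sobolev, and eigenvalue inequalities via the Alexandroff–Bakelman–Pucci method: a survey. Chinese Ann. Math. Ser. B, 2017.

[25] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. NeurIPS, 2002.

[26] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[27] Y. Zhang, J. D. Lee and M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.
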